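# The Clutter Capacity of a Layered Recurrent Network for Contour Grouping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much clutter the Competitive Layer Model (CLM) tolerates when it groups edges by good continuation, optimizing over all short-range lateral interactions. The network is taken in the limit of strong vertical competition. Contours of smoothness $s\ge2$ carry exact tangent edges, placed at random with density $m$, and the grouping must be free of errors. An ideal observer tolerates $m^{2s-1+o(1)}$ clutter edges. The correct grouping can be made the ground state of the network up to $m^{2\min(s,3)-1+o(1)}$ clutter edges and no further, and cocircularity attains this bound. If the grouping need only be stable, the sharp exponent is $2\min(s,4)-1$. For $s>4$, no pairwise interaction of any range matches the ideal observer.

## 1 Introduction

A smooth contour among randomly oriented edges is a property of many edges taken together. A recurrent network has only interactions between pairs of edges with which to recognize it. This raises two questions: which pairwise rule is best, and how much is lost by using pairs at all?

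The usual rule is *cocircularity* [9], by which two edges support each other if they are tangent to a common circle. Psychophysics [3] and image statistics [4,11] support rules of this kind, while third-order statistics suggest that pairs miss information about curvature [7]. The known mathematical limits concern observers who may perform any computation [1,2], or Bayesian curve trackers with a prescribed model [15]. We know of no earlier clutter bound that covers all pairwise interactions and separates them from such observers.

The Competitive Layer Model [10,13,14] makes these questions precise. It assigns every feature to the layer that supports it most. Wersing, Steil and Ritter [13] point out that the lateral interaction must turn the desired groupings into energy minima, and they choose one heuristically. Wersing [12] learns it from the stability inequalities. We ask when any choice, designed or learned, can succeed.

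Let contours of smoothness $s$ carry $m$ edges per unit length, among $N$ clutter edges. The *capacity exponent* is the supremum of those $\nu$ for which error-free grouping is possible at $N=m^\nu$. For strong vertical competition and noise-free edges we prove the following.

| The correct grouping must be | Capacity exponent | Theorems |
|---|---|---|
| found by an ideal observer | $2s-1$ | 1, 6 |
| the ground state, short-range interaction | $2\min(s,3)-1$ | 1, 3, 4 |
| stable, short-range interaction | $2\min(s,4)-1$ | 1, 2, 4, 5 |
| stable, any range, $s>4$ | between $7$ and $8-4/s$ | 2, 5 |

The main results are the impossibility statements, Theorems 2 and 3. They assume no continuity, monotonicity, invariance or boundedness of the weights, and are in the spirit of Minsky and Papert [8]. The first row serves as a benchmark and uses tube and bump constructions of the kind found in [1,2].

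## 2 Model Architecture

An *edge* $e$ consists of a position in the unit square and an orientation modulo $\pi$. We write $|\cdot|$ for the uniform probability measure on edges. The network has one row of activities $x_{e\alpha}\ge0$ for each edge of the input. There are $L\ge2$ identical figure layers and, following [14], a ground layer $\alpha=0$, which here offers a constant support $\theta$. The energy is

$$E=\frac{J_1}2\sum_e\Big(\sum_{\alpha=0}^Lx_{e\alpha}-1\Big)^2-\frac12\sum_{\alpha=1}^L\sum_{e\ne e'}f(e,e')\,x_{e\alpha}x_{e'\alpha}-\theta\sum_ex_{e0},\tag{1}$$

where $f$ is any symmetric measurable real function.

Throughout we take the limit $J_1\to\infty$. Each row then sums to one, and the remaining energy is affine in each row. Its strict local minima are therefore *groupings*, that is, partitions $G_0,\dots,G_L$ of the edges. A grouping has energy

$$E=-\sum_{\alpha=1}^L\ \sum_{\{e,e'\}\subset G_\alpha}f(e,e')-\theta\,\#G_0 .\tag{2}$$

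The *support* of $e$ is $\sum_{e'\in G_\alpha\setminus\{e\}}f(e,e')$ in a figure layer and $\theta$ in the ground layer. We distinguish two requirements:

- A grouping is *stable* if every edge has strictly more support in its own layer than in any other. This is the attractor condition of [13] without self-coupling. The self-coupling has to be left out, since a large one makes every grouping an attractor.
- A grouping is *the ground state* if it is stable and is the only minimizer of (2), up to renumbering the figure layers.

**Input.** Fix $s\ge2$ and a sufficiently large constant $B$. A *contour* is a simple closed curve in the square with length at most $B$ and reach at least $1/B$, whose arc-length parametrization has Hölder norm at most $B$ in $C^s$. An input contains at most $L$ contours. They may cross, but tangent edges of different contours are at distance at least $1/B$ in the space of edges.

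Each contour carries a Poisson process of tangent edges with intensity $m$ per unit length. The clutter is an independent Poisson process with intensity $N|\cdot|$. The *correct* grouping gives each contour its own figure layer and puts all clutter into the ground layer.

**Success.** The parameters $f,\theta$ may depend on $m,N,s,B,L$, but not on the contours. A requirement holds *reliably* if it holds with probability at least $2/3$ for every admissible choice of contours. An *observer* is any rule that computes a grouping from the unlabelled edges.

An interaction has *range* $R$ if it equals a constant $-k\le0$ for all pairs at distance greater than $R$. This allows the global inhibition used in [13]. Every interaction has range $2$. Since a range may be enlarged, we always assume

$$K:=mR\ge\log^2m .$$

*Short range* means $K=m^{o(1)}$. In what follows $m$ is large, and the positive constants $c,C$ depend only on $s,B,L$.

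## 3 Stability and Capacity Analysis

The bounds of this section need only one contour, whose set of edges we denote by $S$. Put the origin at the centre of the square and fix a smooth contour containing the segment $|x|\le1/4$, $y=0$. Let $\gamma[q]$ be this contour with the segment replaced by the graph of $q$. All functions $q$ used below are small, supported inside the segment, and bounded in $C^s$ by a constant depending only on $s$. Hence $\gamma[q]$ is admissible for large $B$.

Near the segment we write an edge as $(x,y,p)$, with slope $p$. The measure $|\cdot|$ is comparable there to $dx\,dy\,dp$. Put $j_xq=(x,q(x),q'(x))$ and $I=[-1/10,1/10]$. Fix a smooth cutoff $\chi_0$ supported in $(-1/4,1/4)$ and equal to one on $[-1/5,1/5]$.

We use Mecke's formula [6]: a Poisson process $S$ with intensity $\lambda$ satisfies

$$\mathbb E\sum_{e\in S}H(e,S\setminus\{e\})=\int\mathbb E\,H(e,S)\,d\lambda(e).$$

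It implies the following *insertion bound*. Adding an independent point whose density relative to $\lambda$ is $h\le h_0$ changes the law of $S$ by at most $\sqrt{h_0}$ in total variation. Indeed, the likelihood ratio $\sum_{e\in S}h(e)$ has mean one and variance at most $h_0$.

The first bound comes from lack of information.

**Theorem 1.** *If an observer reliably finds the correct grouping, or if an interaction reliably makes it stable, then $N\le Cm^{2s-1}$.*

*Proof.* Place about $m/5$ disjoint cells of length $1/m$ in $I$. In the cell with centre $x_i$ let

$$q=m^{-s}\chi(\xi)(u_i+v_i\xi),\qquad \xi=m(x-x_i).$$

Here $\chi$ is smooth, supported in $|\xi|<1/2$ and equal to one on $|\xi|\le1/4$. The $u_i,v_i$ are independent and uniform in $[-1,1]$.

For the random contour $\gamma[q]$, the contour edges in different cells are independent and identically distributed up to translation. A cell is empty with probability $p_0\ge c$. With probability $p_1\ge c$ it is *single*, meaning that it contains exactly one contour edge and that this edge has $|\xi|\le1/4$.

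Choose an empty cell uniformly and add an edge $e$ with the conditional law of a single cell. The law of $S\cup\{e\}$ has likelihood ratio $n_1p_0/((n_0+1)p_1)$ relative to that of $S$, where $n_0,n_1$ count its empty and single cells. This ratio tends to one in probability. So labelling $e$ as a contour edge changes the law of the labelled input by $o(1)$.

Given $S$, the edge $e$ has density at most $Cm^{2s-1}$, provided that at least $cm$ cells are empty. By the insertion bound, labelling $e$ as clutter changes the law by at most $(Cm^{2s-1}/N)^{1/2}+o(1)$.

An observer cannot be right for both labellings. Nor can both be stable, since they differ by moving one edge. Hence

$$\tfrac43-(Cm^{2s-1}/N)^{1/2}-o(1)\le1 .\qquad\square$$

Theorem 1 leaves room for more clutter as the contours become smoother. A network cannot keep exploiting this. The reason is that for a typical contour, the distribution of the weights received by a fixed edge hardly changes when the contour is displaced by much less than $m^{-4}$. The next lemma gives this for arbitrarily irregular weights. Estimate (4) is of a type known for restricted X-ray transforms [5], and the passage to the supremum is the Rademacher–Menshov argument.

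For $\xi\in[1,2]$ and $z\in\mathbb R^3$, and for a measurable displacement $v:[1,2]\to\mathbb R^2$, put

$$\pi_\xi z=(z_0+z_1\xi+z_2\xi^2,\ z_1+2z_2\xi),\qquad T_vH(z)=\int_1^2H\big(\xi,\pi_\xi z+v(\xi)\big)\,d\xi .$$

**Lemma 1.** *Let $|v|\le b\le1$, and let $\psi$ and $0\le\mu\le2$ be measurable functions on $[1,2]\times\mathbb R^2$. Then every unit cube $Q\subset\mathbb R^3$ satisfies*

$$\int_Q\sup_u\big|(T_v-T_0)(\mu\mathbf 1_{\{\psi>u\}})\big|\,dz\le Cb^{1/4}\log(2/b).\tag{3}$$

*Proof.* Write $H_\xi=H(\xi,\cdot)$. We first show

$$\|T_0H\|_{L^2(Q)}^2\le C\int_1^2\!\!\int_{\mathbb R^2}(1+|\omega|)^{-1/2}|\widehat H_\xi(\omega)|^2\,d\omega\,d\xi .\tag{4}$$

Take a Schwartz function $\phi$ with $|\phi|\ge1$ on $Q$ and with $\widehat\phi$ supported in the unit ball. Up to a constant factor, the Fourier transform of $\phi\cdot(H_\xi\circ\pi_\xi)$ is

$$U_\xi(\zeta)=\int\widehat\phi(\zeta-\pi_\xi^T\omega)\,\widehat H_\xi(\omega)\,d\omega .$$

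The kernel of $\pi_\xi$ is spanned by $(\xi^2,-2\xi,1)$. So $U_\xi(\zeta)$ vanishes unless $|\zeta_0\xi^2-2\zeta_1\xi+\zeta_2|\le C$. For fixed $\zeta$, this confines $\xi$ to a set of length at most $C(1+|\zeta|)^{-1/2}$. Cauchy–Schwarz gives

$$\Big|\int_1^2U_\xi(\zeta)\,d\xi\Big|^2\le C(1+|\zeta|)^{-1/2}\int_1^2\!\!\int_{|\zeta-\pi_\xi^T\omega|\le1}|\widehat H_\xi(\omega)|^2\,d\omega\,d\xi .$$

Integrating over $\zeta$ proves (4), since $|\pi_\xi^T\omega|$ is comparable to $|\omega|$.

The difference between $H_\xi$ and its translate by $v(\xi)$ has Fourier transform bounded by $\min(2,b|\omega|)|\widehat H_\xi|$. Therefore

$$\|(T_v-T_0)H\|_{L^2(Q)}^2\le Cb^{1/2}\|H\|_2^2 .\tag{5}$$

Only a region of $[1,2]\times\mathbb R^2$ of bounded volume enters (3). Order its points by decreasing $\psi$, breaking ties by $\xi$. Cut it into $2^n$ consecutive pieces of equal volume $h\le b^5$, where $n\le C\log(2/b)$. Each set $\{\psi>u\}$ consists of at most one dyadic block of pieces of each size, together with part of one further piece.

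Blocks of the same size are disjoint. Summing (5) over them shows that the largest contribution of any such block has $L^2(Q)$ norm at most $Cb^{1/4}$. All sizes together contribute at most $Cb^{1/4}\log(2/b)$.

It remains to bound $\max_A(T_v+T_0)\mathbf 1_A$ over the pieces $A$. The $\xi$-slices of $A$ with area greater than $h^{1/2}$ contribute at most $2h^{1/2}$. For any other slice $A_\xi$, splitting the integral at $|\omega|=h^{-1/5}$ gives

$$\int(1+|\omega|)^{-1/2}|\widehat{\mathbf 1}_{A_\xi}|^2\,d\omega\le Ch^{-2/5}\operatorname{area}(A_\xi)^2+Ch^{1/10}\operatorname{area}(A_\xi)\le Ch^{1/10}\operatorname{area}(A_\xi).$$

Sum (4) over the pieces, and likewise over their translates. The maximum then has norm at most $Ch^{1/20}\le Cb^{1/4}$. $\square$

**Theorem 2.** *Let $s>4$. If an interaction of range $R$ reliably makes the correct grouping stable, then*

$$N\le C\,m^8\min(R,m^{-4/s})\log^{24}m .$$

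*Proof.* Put $w=\min(R,m^{-4/s})$ and $\eta=(m\log^3m)^{-4}$, and note that $mw\to\infty$. Make the following random choices:

- a quartic $P$, with coefficients uniform in a small fixed cube about zero;
- a window $W$, uniform among $\lfloor1/(5w)\rfloor$ disjoint subintervals of $I$ of length $w$;
- given $W$, an affine function $\ell$ with independent uniform values in $[-\eta,\eta]$ at the ends of $W$, and an independent uniform point $x_0\in W$.

If $w=R$, let $\chi=\chi_0$. Otherwise let $\chi$ be a smooth cutoff at scale $w$, equal to one on $W$ and supported within distance $w$ of $W$. In both cases $\chi\ell$ is bounded in $C^s$; in the second case this follows from $\eta w^{-s}\le1$.

We compare $\gamma=\gamma[\chi_0P]$ with $\gamma'=\gamma[\chi_0P+\chi\ell]$. The probe $e=j_{x_0}(P+\ell)$ is tangent to $\gamma'$ and lies slightly off $\gamma$. Let $\Phi$ and $\Phi'$ be the supports that it receives from Poisson samples of $\gamma$ and $\gamma'$.

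*The probe is usually accepted by $\gamma'$.* With probability at least $2/3$, every edge of a sample of $\gamma'$ receives support greater than $\theta$ from the others. Given $\gamma'$ and $W$, the point $x_0$ is uniform in $W$. The insertion bound gives

$$\mathbb P(\Phi'>\theta)\ge\tfrac23-(mw)^{-1/2}.\tag{6}$$

*It is usually rejected by $\gamma$ if $N$ is large.* For a sample $S$ of $\gamma$, let $Z$ be the set of all edges to which $S$ would give support at least $\theta$. Stability requires that no clutter fall in $Z$. Hence $(1-e^{-10})\,\mathbb P(|Z|>10/N)\le1/3$. Given $P$, the probe is independent of $S$ and has density at most $Cw/\eta^2$. Thus

$$\mathbb P(\Phi>\theta)\le0.34+\frac{Cw}{\eta^2N}.\tag{7}$$

*The two probabilities are nearly equal.* Condition on $P,W,\ell,x_0$ and put $\psi=f(e,\cdot)$. For $u\ge0$, compare the expected numbers of edges with $\psi>u$ on the two contours, and do the same for $-\psi>u$. Let $\kappa$ be the supremum of all these absolute differences.

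By adding terms equal to zero, we can write both $\Phi$ and $\Phi'$ as sums of a Poisson number of independent terms, with the same mean number $\Lambda$. The distribution functions of the individual terms differ by at most $\kappa/\Lambda$. Replacing the terms one at a time shows that the conditional probabilities of $\Phi>\theta$ and $\Phi'>\theta$ differ by at most $\kappa$. We now prove $\mathbb E\kappa\to0$.

Edges with $|x-x_0|\le C\eta^{1/4}$ contribute at most $Cm\eta^{1/4}$ to $\kappa$. Beyond distance $2w$, either the contours coincide or $\psi=-k$. In the latter case only the difference in length matters, and it contributes at most $Cm\eta/w=o(1)$.

Cover the remainder by $O(\log m)$ blocks $x=x_0\pm\rho\xi$, $\xi\in[1,2]$, with dyadic $\rho$ between $C\eta^{1/4}$ and $2w$. We treat the plus sign; the other is the same. Expand

$$P(x)=P_1(x)+\sum_{i=2}^4a_i(x-x_0)^i$$

with $P_1$ affine. Fix $W,\ell,x_0,P_1$, which fixes $e$ and $\psi$. On the block, describe an edge by $\xi$, by the height $(y-P_1(x))/(\rho^4\xi^2)$, and by the derivative of this height along the edge with respect to $\xi$. In these coordinates the edges of $\gamma$ are $(\xi,\pi_\xi z)$, where

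$$z=(a_2/\rho^2,\ a_3/\rho,\ a_4).$$

On the block we have $|\chi\ell|\le C\eta$ and $|(\chi\ell)'|\le C\eta/w$. So the edges of $\gamma'$ are $(\xi,\pi_\xi z+v(\xi))$, where $v$ does not depend on $z$ and $|v|\le b:=C\eta/\rho^4\le1$.

Both contours have intensity $m\rho\mu\,d\xi$, where $\mu=\min(2,\sqrt{1+p^2})$ is a function of the edge. The Taylor coefficients of $P$ have a bounded density on a bounded box. After enlarging this box by a constant factor, the range of $z$ is a union of unit cubes. Lemma 1, applied to $\psi$ and $-\psi$, bounds the mean contribution of the block by

$$Cm\rho\,(\eta/\rho^4)^{1/4}\log m=Cm\eta^{1/4}\log m .$$

Hence $\mathbb E\kappa\le Cm\eta^{1/4}\log^2m+o(1)=o(1)$. Together with (6) and (7), this gives $N\le Cw/\eta^2$. $\square$

Since $8-4/s<2s-1$ for $s>4$, this is a limitation of pairwise support rather than of the data. Beyond it the stability inequalities cannot be satisfied reliably, so no learning rule for $f$ can help.

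A ground state must also resist the formation of false groups within the clutter. This bounds the excitatory weights and lowers the short-range capacity further.

**Theorem 3.** *If an interaction of range $R$ reliably makes the correct grouping the ground state, then $N\le m^5K^{100}$, where $K=mR$.*

*Proof.* Theorems 1 and 2 give $N\le m^8$, so we may assume $K\le m^{1/30}$. Suppose that $N>m^5K^{100}$, and put $\varepsilon=K^{-10}$. We use the contour $\gamma[\chi_0P]$, where $P$ is a cubic with independent coefficients uniform in $[-\varepsilon,\varepsilon]$.

The function $g=f+k$ vanishes beyond distance $R$. Put

$$X(e)=\sum_{e'\in S\setminus\{e\}}g(e,e').$$

Clutter must prefer the ground layer to an empty figure layer, so $\theta>0$. Let $\ell_0$ be the length of $\gamma[0]$, and rescale the energy so that $\theta+km\ell_0=1$. With probability tending to one, $\#S=m\ell_0(1+O(\varepsilon))$. Thus there is a constant $C_0$ such that, for each $P$, the following hold together with probability at least $0.6$:

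i) $X(e)\ge1-C_0\varepsilon$ for all $e\in S$;

ii) $X(e)\le1+C_0\varepsilon$ for all clutter edges $e$;

iii) $g(e,e')\le2$ for all pairs of clutter edges.

For iii), note that a clutter pair with $f\ge2\theta$ could move to an empty layer without raising the energy.

Divide $I$ into equal windows of length between $R$ and $2R$. Violations of i) in windows whose indices agree modulo three are independent, and the same holds for ii). Consequently, for each $P$ and each of i), ii),

$$\sum_{\text{windows }W}\mathbb P(\text{a violation occurs over }W)\le3\log(1/0.6).\tag{8}$$

Here we count only edges close to the segment. We will contradict (8) for ii).

*A probe on the contour.* Let $x_0$ be uniform in $I$ and put $e=j_{x_0}P$. Call the edges $j_xP\in S$ with $|x-x_0|\le R$ its *partners*. Their mean number is at most $3K$, and there are at most $4K$ of them except with probability $e^{-cK}$. The contributions of such Poisson tails, including their moments, are smaller than any power of $m$ and are absorbed in the error terms below.

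By (8), the expected number of edges over $I$ that violate i) is $O(K)$. Mecke's formula gives

$$\mathbb P\big(X(e)<1-C_0\varepsilon\big)=O(K/m)=O(\varepsilon).\tag{9}$$

Call a partner $e'=j_xP$ *exceptional* if $|x-x_0|<\varepsilon/m$, if $g(e,e')>2$, or if $g(e,e')<-10K$. Each kind occurs with probability $O(\varepsilon)$:

- For the first kind this is immediate.
- With high probability the clutter contains $N/4$ independent pairs. So iii) implies that $\{g>2\}$ has product measure $O(1/N)$. The map from $P$ to its values and slopes at $x_0$ and $x$ has determinant of modulus $|x-x_0|^4$. Pairs of probe and partner with $|x-x_0|\ge\varepsilon/m$ therefore have intensity at most $Cm^5\varepsilon^{-8}$. The expected number of these with $g>2$ is $O(m^5\varepsilon^{-8}/N)=O(\varepsilon)$.
- If there are at most $4K$ partners and all have $g\le2$, a partner of the third kind makes $X(e)$ negative. Now apply (9).

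In particular, the expected number of exceptional partners is $O(\varepsilon K)$.

*The mean support exceeds the threshold.* Let $Y(e)$ be the sum of $g(e,e')$ over the partners that are not exceptional. Outside an event of probability $O(\varepsilon)$ we have $1-C_0\varepsilon\le Y\le8K$. Apart from Poisson tails, $|Y|\le40K^2$ always. It follows that $\mathbb EY\ge1-O(\varepsilon K^2)$ and

$$\mathbb E(Y-1)^2\le8K\,\mathbb E(Y-1)+O(\varepsilon K^4).$$

Given $P$ and $x_0$, the variable $Y$ is a Poisson sum of total intensity at most $3K$. Its conditional variance is the integral of the squared summand. By Cauchy–Schwarz, this is at least the squared conditional mean divided by $3K$. Hence $\mathbb E(Y-1)^2\ge1/(4K)$, and so

$$\mathbb EY(e)\ge1+\frac1{40K^2}.\tag{10}$$

*A displaced probe has almost the same mean support.* Let $e^*=e+(0,\delta_0,\delta_1)$, where $(\delta_0,\delta_1)$ is uniform in

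$$|\delta_0|\le\varepsilon^5m^{-3},\qquad|\delta_1|\le\varepsilon^4m^{-2}.$$

Fix $x_0,\delta_0,\delta_1$ and $x$ with $\varepsilon/m\le|x-x_0|\le R$. Let $\Delta$ be the cubic with value $\delta_0$ and slope $\delta_1$ at $x_0$ and with a double zero at $x$. Its coefficients are

$$O\big(|\delta_0||x-x_0|^{-3}+|\delta_1||x-x_0|^{-2}\big)=O(\varepsilon^2),$$

and

$$(e^*,\,j_xP)=\big(j_{x_0}(P+\Delta),\,j_x(P+\Delta)\big).$$

The laws of $P$ and $P+\Delta$ differ by $O(\varepsilon)$ in total variation. So do the laws of $(e,j_xP)$ and $(e^*,j_xP)$.

Now integrate over $x$; the arc-length factor is a bounded function of the partner. We find that $e^*$ also has $O(\varepsilon K)$ exceptional partners in expectation, and that $\mathbb EY(e^*)=\mathbb EY(e)+O(\varepsilon K^2)$. Since $Y(e^*)\le8K$ apart from Poisson tails, (10) shows that $Y(e^*)>1+1/(100K^2)$ with probability at least $cK^{-3}$. Therefore

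$$\mathbb P\big(X(e^*)>1+C_0\varepsilon\big)\ge cK^{-3}.\tag{11}$$

*Some clutter edge is accepted.* Fix a $P$ for which (11) holds conditionally. The probe $e^*$ is uniform in a tube whose part over each window has measure of order $R\varepsilon^9m^{-5}$. Let $\varphi_W\in[0,1]$ be the fraction of this part in which $X>1+C_0\varepsilon$. By concavity, ii) is violated over $W$ with probability at least

$$\mathbb E\big[1-\exp(-cNR\varepsilon^9m^{-5}\varphi_W)\big]\ge c\min(1,NR\varepsilon^9m^{-5})\,\mathbb E\varphi_W .$$

By (11), the sum over all windows is at least $cK^{-3}\min(m/K,K^{10})$. This tends to infinity and contradicts (8). $\square$

The proof shows where third derivatives enter. Any two edges lie on a cubic, and a slight displacement of one of them only changes that cubic. Each pair thus remains as plausible as before, although no single cubic fits all pairs.

## 4 Optimal Interactions for Contour Grouping Tasks

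We now attain the short-range bounds. Put $K=\log^2m$ and $R=K/m$. For two edges, let $d$ be their distance, and let $\beta,\beta'\in(-\pi/2,\pi/2]$ be the signed angles from the connecting line to the edges. Cocircularity means $\beta+\beta'=0$. Call the pair *aligned* if

$$R/2\le d\le R,\qquad|\beta|,|\beta'|\le AR,$$

where $A$ is a sufficiently large constant. Edges of different contours are never aligned, and no edge is aligned with edges of two contours.

Use coordinates in which a given edge $e$ is horizontal at the origin. Suppose that a contour has a tangent edge with $|x|\le R$, $y=O(R^2)$ and slope $O(R)$, as happens when that edge is aligned with $e$. Then near $e$ the contour is the graph of a function $q$ bounded in $C^s$, with $q=O(R^2)$ and $q'=O(R)$ on $[-R,R]$. Let $a_i$ be its Taylor coefficients at zero.

For the edges of this contour with $R/2\le d\le R$, we have $d=|x|(1+O(R^2))$. For $2\le t\le\min(s,4)$ we also have

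$$\beta+\beta'=q'(x)-\frac{2q(x)}x+O(R^3)=-\frac{2a_0}x-a_1+a_3x^2+O(R^{t-1}),\tag{12}$$

where the term $a_3x^2$ is omitted if $t\le3$. The curvature term $a_2$ cancels.

For fixed $\lambda,D>0$ and $2\le t\le s$, the following hold with probability tending to one.

- **(A)** Every contour arc of length at least $\lambda R$ carries between half and twice its expected number of edges. This follows from the Chernoff bound and a union bound over a grid of arcs.
- **(B)** If $NR^{2t-1}\to0$, no clutter edge has $|a_0|\le DR^t$ and $|a_1|\le DR^{t-1}$ relative to a contour. Indeed, the set of such edges has measure $O(R^{2t-1})$.

Our first interaction has the form $M-k$ proposed in [13]. With $t=\min(s,3)$, put

$$f=M-m^{-3},\qquad M=\mathbf 1\{\text{aligned and }|\beta+\beta'|\le AR^{t-1}\},\qquad\theta=\lfloor K/10\rfloor+\tfrac12 .\tag{13}$$

**Theorem 4.** *If $NR^{2t-1}\to0$, then with probability tending to one the correct grouping is the ground state of (13).*

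*Moreover, start with one arc of length $3R$ of each contour in a separate layer and all other edges in the ground layer. Then every maximal sequence of energy-lowering moves of single edges ends in the correct grouping.*

*Proof.* Call two edges *linked* if $M=1$. By (12) with $a_0=a_1=0$, all pairs on a common contour with $R/2\le d\le R$ are linked. By (A), each contour edge has at least $K/4$ links on either side. Consecutive edges have a common linked neighbour, so the links connect each contour.

The number of clutter edges linked to a given clutter edge is Poisson with mean $O(NR^{t+2})=o(1)$. Since $N/\lfloor K/25\rfloor!\to0$, all these numbers are below $K/25$ with high probability.

Suppose that a clutter edge has at least $K/25$ links to a contour. By (A), two of them have abscissae differing by at least $cR$. Comparing (12) at these two points gives $a_0=O(R^t)$ and then $a_1=O(R^{t-1})$, which (B) excludes. So every clutter edge has fewer than $\theta$ links and strictly prefers the ground layer in every grouping.

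Now compare the correct grouping with another one that has all clutter in the ground layer. The constant inhibition contributes $o(1)$ to both energies.

- If $n\ge1$ contour edges are in the ground layer, at least $nK/4$ links are lost and only $n\theta$ is gained.
- If $n=0$ but a contour is split, at least one link is lost.
- Otherwise two contours share a layer, which adds inhibition and no links.

In each case the energy is strictly larger.

For the second claim, each edge of the initial arcs has more than $\theta$ links in its layer. An edge can leave the ground layer only for a layer in which it has more than $\theta$ links, and by induction this is the layer of its own contour. Since $\theta$ is a half-integer, no edge ever leaves a figure layer. As long as a contour is incomplete, the next edge after its completed arc has at least $K/4$ links in that layer and can move. $\square$

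Cocircularity thus matches the exponent of the ideal observer for $s\le3$. By Theorem 3, no short-range interaction improves its ground-state exponent for any $s$.

If only stability is required, a different rule does better. By (12), the quantity $(\beta+\beta')/d^2$ estimates $a_3$, and the network can test whether these estimates agree across distances. Let $s>3$ and $t=\min(s,4)$. For a sufficiently large constant $A'$, put

$$f=\sigma\,\exp\Big(R^{3-t}\,\frac{\beta+\beta'}{d^2}\Big),\qquad\theta=e^{-m},\tag{14}$$

where

$$\sigma=\begin{cases}-1&\text{if } d/R\in[0.5,0.6]\cup[0.9,1],\\ A'&\text{if } d/R\in[0.7,0.8]\text{ and the pair is aligned},\\0&\text{otherwise.}\end{cases}$$

**Theorem 5.** *If $NR^{2t-1}\to0$, then with probability tending to one the correct grouping is stable for (14).*

*Proof.* An edge receives no positive support from a contour unless it is aligned with one of the contour's edges. If it is, (12) shows that the exponent in (14) equals

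$$R^{3-t}a_3+u(x/R)+O(1),\qquad u(\xi)=-\frac{b_0}{\xi^3}-\frac{b_1}{\xi^2},$$

where $b_0=2a_0R^{-t}$ and $b_1=a_1R^{1-t}$. By (A), each distance band contains between $cK$ and $CK$ edges on either side.

For an edge of the contour itself, $u=0$. If $A'$ is large, its support is at least $\exp(R^{3-t}a_3)\ge e^{-C/R}>\theta$. Its support in the other figure layers is nonpositive.

For a clutter edge, consider

$$\max(u(\xi),u(-\xi))=|b_0|r^{3/2}-b_1r,\qquad r=\xi^{-2}.$$

This is convex in $r$, and it is constant on no interval unless $b_0=b_1=0$. Hence its minimum over one of the two outer bands exceeds its maximum over the middle band. By compactness the excess is at least $c(|b_0|+|b_1|)$. This remains true when the bands are slightly enlarged to allow for the difference between $d$ and $|x|$.

The inhibition from one side of that outer band therefore outweighs all excitation once $|b_0|+|b_1|$ exceeds a constant. By (B), this is the case for every clutter edge. $\square$

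This rule uses weights of exponential dynamic range. By Theorem 3, the stable grouping that it creates at $N=m^\nu$, $\nu>5$, is not reliably the ground state.

It remains to check that an observer can use every degree of smoothness.

**Theorem 6.** *If $NR^{2s-1}\to0$, there is an observer that finds the correct grouping with probability tending to one.*

*Proof.* Put $n=\lceil s\rceil-1$. Accept an edge $e$ if, in its coordinates, there is a polynomial $P$ of degree at most $n$, with $P(0)=P'(0)=0$ and coefficients bounded by $A$, whose tube

$$|x|\le R,\qquad|y-P(x)|\le AR^s,\qquad|p-P'(x)|\le AR^{s-1}$$

contains at least $K/10$ other edges. All contour edges are accepted, by Taylor's theorem and (A).

Rounding the coefficients covers the tubes of $e$ by $m^{O(1)}$ enlarged tubes, each of measure $O(R^{2s})=o(1/N)$. By a union bound, with high probability no tube of any clutter edge contains $K/20$ other clutter edges.

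An accepted clutter edge would then have $K/20$ edges of one contour in its tube. By (A), these include $n+1$ edges whose abscissae are at least $cR$ apart. Lagrange interpolation shows that the Taylor polynomial of $q-P$ is $O(R^s)$ on $[-R,R]$. Thus $a_0=O(R^s)$ and $a_1=O(R^{s-1})$, contrary to (B).

Finally, join accepted edges whose distance in the space of edges is below $1/(2B)$. The connected components are the contours. $\square$

## 5 Conclusion

For error-free contour grouping under strong vertical competition, we have found the best clutter exponent that a short-range lateral interaction can achieve. Cocircularity is optimal when the correct grouping must be the ground state, and it matches an ideal observer exactly up to three derivatives. Requiring only stability gains one more derivative. Beyond four derivatives every pairwise interaction falls behind the observer, whatever its range or precision.

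For unrestricted range we have not determined the exact exponents; for stability and $s>4$, the exponent lies between $7$ and $8-4/s$. The results also do not cover noisy edges, groupings with errors, or the graded activities that occur at finite $J_1$. Within the setting studied here, exceeding $m^8$ clutter edges requires a change of architecture, since no choice of weights suffices.
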